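\documentclass[letterpaper,10pt,journal,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[shortlabels]{enumitem}

\DeclareMathOperator{\prox}{prox}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dd}{\mathcal{D}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Ww}{\mathcal{W}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\longthmtitle}[1]{\mbox{} \textit{(#1):}}
\allowdisplaybreaks

\title{A Synchronization Threshold for Clock-Free Agent-Supervisor Optimization of Strongly Convex Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how often a supervisor must synchronize $n$ agents that minimize the sum of local convex costs and a smooth, strongly convex coupling cost with condition number $\kappa$. The agents have no clocks and learn only their own partial derivatives. Asynchronous updates are unlimited. There are $B$ synchronous ones, each of which every agent asks for after finitely many steps. We consider all deterministic protocols that converge on every unconstrained instance. With $B$ of order $\sqrt{\kappa}\log(1/\varepsilon)$, relative accuracy $\varepsilon$ is reached in $O(B)$ epochs. With a small constant fraction of this budget, every protocol needs $\kappa^{\Omega(n)}\log(1/\varepsilon)$ epochs, provided that $\kappa$ exceeds an absolute constant, $\varepsilon\le\kappa^{-6}$, and $n\ge 4B+12$. A decentralized event trigger that never synchronizes matches this bound up to the constant in the exponent.
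\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{I}{n} many networked systems, an agent can easily find out how its own decision affects a shared cost. A generator, for example, can read a local price or a local frequency deviation. It is much harder to make all the agents pause and take their readings together. One would therefore like to replace most synchronous updates by individual ones, made whenever each agent is ready. This paper shows that, for agents without clocks, the worst-case price of this replacement is exponential in the size of the network, however the agents process their readings.

\emph{Literature Review:}
Our starting point is the scheme of Srivastava, Cavraro, and Cort\'es~\cite{SCC}, in which agents follow a gradient flow with a held value of the coupling gradient, and local triggers cause the supervisor to refresh this value for everyone at once. Among the questions left open there are how to minimize the number of updates and how to make them asynchronous. We study the two together.

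The classical theory of iterations with unbounded delays rests on max-norm contraction or diagonal dominance~\cite{CM,BT}. For general costs, coordinate methods are usually analyzed under assumptions on the delays~\cite{SHY}, or with stepsizes computed from measured delays~\cite{WMFJ}. Delay-independent stepsizes are known when workers compute full gradients~\cite{MIMA,DI}. Lower bounds for asynchronous and cyclic coordinate descent~\cite{CCT,SY} concern specific algorithms and exhibit polynomial losses. We are not aware of an earlier superpolynomial lower bound that holds for all protocols on smooth, strongly convex problems.

Our proofs borrow several ideas. Coordinate minimization can circle around instead of converging on nonconvex costs~\cite{Powell}, and products of projections can rotate a vector at almost no cost~\cite{KP}. In the other direction, \cite{KKM} bounds the displacement under projections onto lines in terms of the dissipated energy, and Proposition~\ref{prop:path} is an inequality of this type. Superposing circles of geometrically increasing periods goes back to snowflake embeddings~\cite{Assouad}. Quadratic chains are the standard device for delaying information~\cite{Nesterov,AS,Scaman}. Arguments based on what an agent cannot distinguish are classical in distributed computing~\cite{FLP} and in the study of uncoupled dynamics~\cite{HM}.

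\emph{Statement of Contributions:}
We measure time in epochs, in each of which every agent completes at least one step. Let $E^*$ be the least worst-case number of epochs in which a convergent deterministic protocol with $B$ synchronous updates reduces the objective error by a factor $\varepsilon$. Section~\ref{sec:problem} gives the model. Its main restrictions are that agents learn only their own partial derivatives, know no bound on the initial error, and do not postpone a synchronous update forever. For $\kappa$ above an absolute constant and $n\ge4B+12$, we prove
\begin{align*}
E^*&\ge\kappa^{n/96}\Big[\log\frac1\varepsilon-\frac{10B}{\sqrt\kappa}-3\log\kappa\Big]_+,\\
E^*&\le 2B+3+(24\kappa)^{5n}\Big[\log\frac{24}\varepsilon-\frac{B}{\sqrt\kappa}\Big]_+ .
\end{align*}
Thus, past an initial $O(\log\kappa)$ digits, each digit of accuracy costs either order $\sqrt\kappa$ synchronous updates or $\kappa^{\Theta(n)}$ epochs.

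The lower bound is the main result. It allows agents with distinct programs, unlimited memory, and exact real arithmetic, who might try to synchronize by signaling through the cost. We rule this out by showing that a distant agent can change the cost seen by the others without noticing that it has done so. As a consequence, once the budget is spent, an agent that is left to run alone must minimize over its own variable. We then construct a cost on which such minimizations make exponentially little progress per epoch. The upper bound combines accelerated synchronous steps with an asynchronous use of the trigger in~\cite{SCC}.

\section{Preliminaries}\label{sec:prelims}
This section\footnote{We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $\nabla_i$ for the $i$th partial derivative, $x_S$ for the components of $x$ in $S$, $x_{-i}$ for all components but the $i$th, and $[a]_+=\max\{a,0\}$. We set $\prox_f(x)=\operatorname{argmin}_u \{f(u)+\frac12\|u-x\|^2\}$. The class $\Cc[a,b]$ consists of the $a$-strongly convex functions with $b$-Lipschitz gradient. A function with locally Lipschitz gradient belongs to it if and only if the eigenvalues of its Hessian lie in $[a,b]$ almost everywhere. The letter $C$ denotes absolute constants that may change from line to line.}
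collects the three known results that we use.

\subsubsection*{Convex Interpolation}
By~\cite{THG}, given finitely many triples $(v^k,p^k,G_k)$, there is $G\in\Cc[0,L]$ with $G(v^k)=G_k$ and $\nabla G(v^k)=p^k$ if and only if, for all $k,l$,
\begin{align}\label{eq:interp}
G_l-G_k-\langle p^k,v^l-v^k\rangle\ge\tfrac1{2L}\|p^l-p^k\|^2 .
\end{align}

\subsubsection*{Accelerated Proximal Gradient}
Let $F=f+g$, with $f$ convex and $g\in\Cc[1/\kappa,1]$. Starting from $y^0=u^0$, the iteration
\begin{align}
u^{b}&=\prox_f(y^{b-1}-\nabla g(y^{b-1})),\notag\\
y^{b}&=u^{b}+\tfrac{\sqrt\kappa-1}{\sqrt\kappa+1}(u^{b}-u^{b-1})\label{eq:fista}
\end{align}
satisfies, cf.~\cite[Theorem 10.42]{Beck},
\begin{align}\label{eq:fista_rate}
F(u^b)-\min F\le2e^{-b/\sqrt\kappa}\,(F(u^0)-\min F).
\end{align}

\subsubsection*{Coordinate Minimization}
For a function in $\Cc[a,b]$ with $a>0$, cyclic exact minimization over single coordinates converges to the minimizer~\cite[Proposition 2.7.1]{Bertsekas}. Note also that the minimizer of such a function over any set of coordinates depends continuously on the remaining ones.

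\section{Problem Formulation}\label{sec:problem}
A supervisor and $n$ agents with scalar states aim to solve
\begin{align}\label{eq:problem}
\min_{x\in\real^n}\;F(x)=f(x)+g(x),\qquad f(x)=\sum_{i=1}^nf_i(x_i).
\end{align}

\begin{assumption}\longthmtitle{Costs}\label{as:cost}
Each $f_i:\real\to\real$ is convex and continuously differentiable, and $g\in\Cc[\mu,1]$ with $\mu=1/\kappa$.
\end{assumption}

An \emph{instance} consists of such costs and an initial state. We let $x^*$ be the optimizer and $V(t)=F(x(t))-F(x^*)$. The agents learn about $g$ in two ways.

(i) \emph{Asynchronous updates:} agent $i$ makes requests at times $0=t_i^0<t_i^1<\cdots$ tending to infinity. At $t_i^k$, it alone receives $\pi_i^k=\nabla_ig(x(t_i^k))$, and it chooses a target $x_i^{k+1}$. During the \emph{step} $[t_i^k,t_i^{k+1}]$, its state moves continuously and monotonically from $x_i^k=x_i(t_i^k)$ to the target. The request times and the speeds form the \emph{schedule}, which is arbitrary and hidden from the agents.

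(ii) \emph{Synchronous updates:} at any request, an agent may raise a flag. As soon as all $n$ flags are up, the supervisor lowers them and sends each agent $i$ the current value of $\nabla_ig$. The agent reads this message at its next request. This can happen $B$ times in total.

A \emph{protocol} gives each agent a deterministic rule for choosing targets and raising flags. The rule may depend in any way on $i$, $n$, $\kappa$, $B$, the desired accuracy, $f_i$, $x_i(0)$, and everything the agent has received.

\begin{assumption}\longthmtitle{Finite phases}\label{as:phase}
While fewer than $B$ synchronous updates have occurred, an agent whose flag is down raises it after finitely many steps, whatever derivative values it receives.
\end{assumption}

This is the usual convention in bulk-synchronous computation. The number of steps may be arbitrarily large and may depend on the data. For $B=0$, the assumption is vacuous.

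A protocol is \emph{convergent} if $x(t)\to x^*$ for every instance and schedule. Define the \emph{epoch} times by $T_0=0$, with $T_{e+1}$ the first time by which every agent has completed a step that began at or after $T_e$. The \emph{complexity} $E(\varepsilon)$ of a protocol is the least $e$ such that
\begin{align*}
V(t)\le\varepsilon V(0)\quad\text{for all }t\ge T_e
\end{align*}
holds for every instance and schedule, and is infinite if there is no such $e$. Counting epochs ensures that a protocol is not penalized merely because some agent is slow.

\begin{remark}\longthmtitle{Outdated states at the supervisor}
Item (i) describes the sensing-based scenario of~\cite{SCC}. In the computation-based one, the supervisor evaluates $\nabla_ig$ at the states reported in the agents' latest requests. This yields the same targets as a sensing-based schedule in which each agent moves just before its request. Our bounds therefore also apply to the reported states, as long as the supervisor sends only the messages in (i) and~(ii). \hfill$\bullet$
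\end{remark}

\section{Event-Triggered Coordination with a Synchronization Budget}\label{sec:upper}
In the unconstrained scheme of~\cite{SCC}, agent $i$ descends along $f_i(x_i)+\pi_i^kx_i$ and triggers when $|x_i-x_i^k|=\sigma|f_i'(x_i)+\pi_i^k|$, where $\sigma\in(0,1)$. If no other agent interrupts it, this happens at
\begin{align}\label{eq:trigger}
x_i^{k+1}=\prox_{\sigma f_i}(x_i^k-\sigma\pi_i^k),
\end{align}
whatever its speed. The rule thus needs no clock. The difficulty is that the others can take any number of steps in the meantime. We control their effect through the residual
\begin{align*}
R(x)=x-\prox_f(x-\nabla g(x)).
\end{align*}
Since $x\mapsto x-R(x)$ is $(1-\mu)$-Lipschitz, $R$ is $2$-Lipschitz and $\mu$-strongly monotone. Define the \emph{work} over a time interval $I$ by
\begin{align*}
\Ww(I)=\sum_{i=1}^n\int_I|R_i(x)|\,|dx_i| .
\end{align*}

\begin{proposition}\longthmtitle{Work bounds displacement}\label{prop:path}
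Let $K=4\kappa(24\kappa)^{2n}$. If the trajectory has diameter $\rho$ over a compact interval $I$, then $\rho^2\le K\,\Ww(I)$.
\end{proposition}
\begin{IEEEproof}
Assume $\rho>0$. Consider the sets $S$ of agents for which there is a compact interval $I'\subseteq I$ on which the trajectory has diameter $\rho'=\rho(24\kappa)^{-|S|}$ and $|R_i|\ge\rho'$ for all $i\in S$. The empty set qualifies. Take a largest such $S$.

We claim that $\|R_{S^c}\|\le\rho'/(4\kappa)$ on $I'$. Suppose this fails at time $t$. Since $\sum_{\nu\ge1}\nu^{-2}<4$, there is $\nu\ge1$ such that $\nu$ agents outside $S$ have $|R_i|\ge\rho'/(8\kappa\nu)$ at $t$. This number is at least $3\rho''$, where $\rho''=\rho'(24\kappa)^{-\nu}$. By continuity, $t$ lies in a subinterval of $I'$ on which the diameter is $\rho''$. There, these agents have $|R_i|\ge3\rho''-2\rho''=\rho''$. Adding them to $S$ contradicts its choice.

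Now take increments $\Delta x$ and $\Delta R$ between two times that attain the diameter on $I'$. Then
\begin{align*}
\mu\rho'^2\le\langle\Delta R,\Delta x\rangle\le2\rho'\|\Delta x_S\|+\tfrac\mu2\rho'^2 .
\end{align*}
Hence $\Ww(I)\ge\rho'\|\Delta x_S\|\ge\rho'^2/(4\kappa)\ge\rho^2/K$.
\end{IEEEproof}

An agent's information can therefore become outdated only if the network does work. The next result turns this into a convergence rate.

\begin{proposition}\longthmtitle{Convergence without synchronization}\label{prop:async}
Let $\sigma=1/(10nK)$. Suppose that each agent rests from time $t_*$ until its first request after $t_*$, and uses~\eqref{eq:trigger} from then on. If $T_{e_0}>t_*$, then for all $e\ge0$ and $t\ge T_{e_0+e+1}$,
\begin{align*}
V(t)\le12\exp\Big(-\frac{\sigma e}{21\kappa}\Big)V(t_*).
\end{align*}
\end{proposition}
\begin{IEEEproof}
For a step $a=(i,k)$, let $s_a=|f_i'(x_i^{k+1})+\pi_i^k|$. The step has length $\sigma s_a$. Along it, the agent moves against the sign of $f_i'(x_i)+\pi_i^k$, whose magnitude decreases to $s_a$. At the start of the step, $|R_i|\le s_a$. Indeed, $u=\prox_{f_i}(x_i^k-\pi_i^k)$ satisfies $|R_i|=|x_i^k-u|=|f_i'(u)+\pi_i^k|$. The second expression is at most $s_a$ if $u$ lies before the target, and the third is if $u$ lies beyond it.

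For $I=[t_1,t_2]$ with $t_1\ge t_*$, let $d_a$ be the distance traveled in step $a$ during $I$. Let $\rho_a$ be the diameter of the trajectory over the part of step $a$ that precedes $t_2$. With $\pi_i$ the value held by agent $i$, set
\begin{align*}
\Dd(I)=\sum_i\int_I|f_i'(x_i)+\pi_i|\,|dx_i|,\quad \Hh(I)=\sum_a\rho_ad_a .
\end{align*}
Then $\Dd(I)\ge\sum_as_ad_a$. During step $a$ and before $t_2$, we have $|\nabla_ig-\pi_i|\le\rho_a$ and $|R_i|\le s_a+2\rho_a$. Therefore
\begin{align}
|V(t_2)-V(t_1)+\Dd(I)|&\le\Hh(I),\label{eq:energy}\\
\Ww(I)&\le\Dd(I)+2\Hh(I).\label{eq:work}
\end{align}
Since $d_a\le\sigma s_a$, we have $\rho_ad_a\le s_ad_a/4+\sigma\rho_a^2$. We bound $\rho_a^2$ by Proposition~\ref{prop:path} and use the fact that the steps of one agent do not overlap. This gives
\begin{align}\label{eq:harm}
\Hh(I)\le\tfrac14\Dd(I)+\tfrac1{10}\Ww([t_0,t_2])
\end{align}
whenever all steps with $d_a>0$ begin at or after $t_0$.

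Taking $t_0=t_1=t_*$ in~\eqref{eq:work} and~\eqref{eq:harm} yields $\Hh\le\Dd/2$. By~\eqref{eq:energy} and~\eqref{eq:work}, $\Dd\le2V(t_*)$ and $\Ww\le4V(t_*)$ on $[t_*,\infty)$. For $e\ge e_0$, let $\Dd_e,\Ww_e,\Hh_e$ be the values on $[T_e,\infty)$, and put $U_e=\Dd_e+\Ww_e$. A step that ends after $T_{e+1}$ begins at or after $T_e$, so
\begin{align*}
\Hh_{e+1}\le\tfrac14\Dd_{e+1}+\tfrac1{10}\Ww_e .
\end{align*}
Together with~\eqref{eq:energy} and~\eqref{eq:work}, this gives $\Dd_{e+1}\le\frac43V(T_{e+1})+\frac2{15}\Ww_e$ and $\Ww_{e+1}\le2V(T_{e+1})+\frac25\Ww_e$. Hence
\begin{align}\label{eq:tail}
U_{e+1}\le4V(T_{e+1})+\tfrac23U_e .
\end{align}

Let $u_e=U_e-U_{e+1}$, and let $\rho$ be the diameter over $[T_e,T_{e+1}]$, so that $\rho^2\le Ku_e$. Let $s_i$ correspond to the last step that agent $i$ completes by $T_{e+1}$. These steps lie in the epoch, so $\sigma\sum_is_i^2\le u_e$. Throughout the following step, $|f_i'+\pi_i|\le s_i+\rho$. Thus $|\nabla_iF|\le s_i+2\rho$ at time $T_{e+1}$, and by strong convexity,
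\begin{align*}
V(T_{e+1})\le\frac\kappa2\Big(\frac{2u_e}\sigma+8nKu_e\Big)\le\frac{3\kappa}{2\sigma}u_e .
\end{align*}
From~\eqref{eq:tail}, $U_e\le12V(T_{e+1})+3u_e\le21\kappa u_e/\sigma$. So $U_{e+1}\le(1-\sigma/(21\kappa))U_e$, with $U_{e_0}\le6V(t_*)$, and $V(T_e)\to0$. Finally, for $t\ge T_{e+1}$, inequality~\eqref{eq:energy} gives $V(t)\le\Dd_{e+1}+\Hh_{e+1}\le2U_e$.
\end{IEEEproof}

\begin{theorem}\longthmtitle{Achievable complexity}\label{thm:upper}
For all $n\ge1$, $\kappa\ge1$, and $B\ge0$, there is a convergent protocol satisfying Assumption~\ref{as:phase} such that, for all $\varepsilon\in(0,1)$,
\begin{align*}
E(\varepsilon)\le2B+3+(24\kappa)^{5n}\Big[\log\frac{24}\varepsilon-\frac B{\sqrt\kappa}\Big]_+ .
\end{align*}
\end{theorem}
\begin{IEEEproof}
The agents first run~\eqref{eq:fista} from $u^0=x(0)$. For $b=1,\dots,B$, once agent $i$ knows $\nabla_ig(y^{b-1})$, it computes $u_i^b$ and $y_i^b$. It moves to $y_i^b$, or to $u_i^B$ if $b=B$, raises its flag, and rests. Reading a message and completing the next step take at most two epochs. The last synchronous update thus occurs at a time $t_*\le T_{2B}$, where $t_*=0$ if $B=0$. By~\eqref{eq:fista_rate}, $V(t_*)\le2e^{-B/\sqrt\kappa}V(0)$. The agents then switch to~\eqref{eq:trigger}. Apply Proposition~\ref{prop:async} with $e_0=2B+1$, and note that $21\kappa/\sigma=840n\kappa^2(24\kappa)^{2n}\le(24\kappa)^{5n}$.
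\end{IEEEproof}

\section{Limits of Coordination with a Synchronization Budget}\label{sec:lower}
We now fix a convergent protocol satisfying Assumption~\ref{as:phase}. Throughout, $\kappa\ge\kappa_0$ for a sufficiently large absolute constant $\kappa_0$, and all instances have $f=0$ and initial state $0$. We also fix a smooth function $\chi:\real\to[0,1]$ equal to $1$ on $(-\infty,\frac14]$ and to $0$ on $[\frac12,\infty)$.

Our schedules are sequences of \emph{turns}. In a turn, one agent completes its current step and makes its next request while the others stand still. If every agent takes two turns in a stretch that starts at or after $T_e$, the stretch ends at or after $T_{e+1}$. A \emph{round} gives each agent one turn, in a fixed order.

Each schedule begins with $B$ \emph{sweeps}. In sweep $b$, the agents are visited in a fixed order, and each takes turns until it has raised its flag for the $b$th synchronous update. By Assumption~\ref{as:phase}, the sweeps are finite and use up the budget.

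\subsection{Delaying Information Beyond the Last Synchronous Update}
Let $\ell=B+1$. For $Z\ge0$ and $z\in\real^\ell$, define
\begin{align*}
H_Z(z)=\frac1{20}\sum_{j=1}^\ell(z_j-z_{j-1})^2+\mu\|z\|^2,\qquad z_0:=Z .
\end{align*}
We call a group of $\ell$ agents assigned to these variables a \emph{line}. Each sweep visits a line in the order $\ell,\dots,1$.

\begin{proposition}\longthmtitle{Delay line}\label{prop:line}
The following hold.
\begin{enumerate}[(i)]
\item $H_Z\in\Cc[2\mu,\frac12]$, and the last coordinate of its minimizer is $\zeta Z$, where $\zeta\in[e^{-5\ell/\sqrt\kappa},1]$ is independent of $Z$.
\item If a given line receives the partial derivatives of $H_Z$, then $|z_\ell|\le D$ throughout the $B$ sweeps, where $D$ depends neither on $Z$ nor on the costs of the other agents.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
The Hessian has eigenvalues in $[2\mu,\frac25+2\mu]$. The optimality conditions are $z_{j-1}+z_{j+1}=(2+20\mu)z_j$, with $z_{\ell+1}=z_\ell$. Their solution is
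\begin{align*}
z_j=Z\,\frac{\cosh(\alpha(\ell+\frac12-j))}{\cosh(\alpha(\ell+\frac12))},\qquad\cosh\alpha=1+10\mu .
\end{align*}
Thus $e^{-\alpha\ell}\le\zeta\le1$ and $\alpha\le\sqrt{20\mu}$, proving (i).

For (ii), we claim that, through sweep $b$ and the synchronous update that closes it, the motion of agents $j\ge b+1$ and the values sent to agents $j\ge b+2$ do not depend on $Z$. This holds for $b=0$. In sweep $b+1$, agents $j\ge b+2$ take their turns before agent $b+1$ moves, so their motion does not depend on $Z$. The values sent to agents $j\ge b+3$ involve only these states. The claim follows by induction, and $b=B$ gives (ii).
\end{IEEEproof}

\subsection{An Agent Left Alone Must Minimize}
An agent that has seen evidence of others might decide to wait for them. We show that a protocol of finite complexity cannot do so. Set aside one line as a \emph{reserve}, with state $y$. Call the other $n-\ell$ agents \emph{workers}, and in this subsection write $x$ for their state.

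\begin{proposition}\longthmtitle{Forced minimization}\label{prop:solo}
Suppose that $E=E(\varepsilon)$ is finite for some $\varepsilon\le\mu\zeta^2/4$. Let $h\in\Cc[\frac32\mu,\frac34]$, and run the protocol on $g(x,y)=h(x)+H_0(y)$ for $B$ sweeps and any finite sequence of further turns. Let $\bar x$ be the resulting state of the workers. If worker $i$ takes all subsequent turns, then $x_i$ converges to the minimizer of $h(\cdot,\bar x_{-i})$.
\end{proposition}
\begin{IEEEproof}
We build another instance, with a schedule in which all agents keep moving, that looks the same to worker $i$.

\emph{Step 1: a long interval that the reserve never samples.}
Consider the cost $h(x)+H_Y(y)$, and the schedule of $B$ sweeps followed by rounds. We call this the reference execution. For large $Y$, we have $V(0)\le Y^2$. From the end of round $2E$ on,
\begin{align*}
\mu(y_\ell-\zeta Y)^2\le V\le\varepsilon Y^2,
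\end{align*}
and so $y_\ell\ge\zeta Y/2$. During the sweeps, $|y_\ell|\le D$ by Proposition~\ref{prop:line}. In between, the last agent of the reserve makes $2E$ requests. Hence there is an interval
\begin{align*}
J=(a,a+\Lambda)\subseteq(D,\zeta Y/2),\qquad\Lambda=\frac{\zeta Y/2-D}{2E+1},
\end{align*}
such that $y_\ell\notin J$ at the end of every turn. Note that $\Lambda\to\infty$ as $Y\to\infty$.

\emph{Step 2: a change of cost hidden in this interval.}
The separable function $\bar h(x)=\sum_jh(x_j,\bar x_{-j})$ belongs to $\Cc[\frac32\mu,\frac34]$. Put $q=h-\bar h$, whose gradient is $\frac34$-Lipschitz. Choose $r$ so large that the given trajectory of the workers lies in $\|x\|<r$, and that $|q(x)|\le\|x\|^2$ and $\|\nabla q(x)\|\le\|x\|$ for $\|x\|\ge r$. For $\eta\in(0,1)$, define
\begin{align*}
\Theta(x,y)&=\chi\Big(\eta\log\frac{\|x\|}r\Big)\,\chi\Big(\frac{y_\ell-a}\Lambda\Big),\\
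\tilde g(x,y)&=H_Y(y)+\bar h(x)+\Theta(x,y)\,q(x),
\end{align*}
where the first factor of $\Theta$ is $1$ at $x=0$. Almost everywhere, $\nabla^2\tilde g$ is the block-diagonal matrix with blocks $\Theta\nabla^2h+(1-\Theta)\nabla^2\bar h$ and $\nabla^2H_Y$, plus the error
\begin{align*}
\nabla\Theta\,\nabla q^\top+\nabla q\,\nabla\Theta^\top+q\,\nabla^2\Theta .
\end{align*}
The first and second $x$-derivatives of $\Theta$ vanish for $\|x\|\le r$, and are bounded by $C\eta/\|x\|$ and $C\eta/\|x\|^2$ elsewhere. The $xx$ block of the error therefore has norm at most $C\eta$. Fix $\eta$ so that this is at most $\mu/4$. The other blocks vanish outside a bounded set of $x$ that does not depend on $Y$, and each carries a factor $1/\Lambda$ or $1/\Lambda^2$. For large $Y$, they contribute at most $\mu/4$. Then $\tilde g\in\Cc[\mu,1]$.

\emph{Step 3: the two executions agree.}
On $\tilde g$, schedule the $B$ sweeps, then the given turns of the workers, then $2E$ rounds of the reserve alone, and then full rounds forever. Whenever $y_\ell\notin J$, we have $\nabla_y\tilde g=\nabla H_Y$. By induction on the turns, the reserve receives the same messages and makes the same moves as in the reference execution.

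Until the rounds of the reserve begin, $y_\ell\le D$. The workers therefore receive the derivatives of $h$ and repeat the given trajectory. When they resume, $y_\ell\ge\zeta Y/2$ for good, and they receive the derivatives of $\bar h$. In particular, worker $i$ receives $\nabla_ih(x_i,\bar x_{-i})$, exactly as if it took all the turns on the original instance.

The minimizer of $\bar h(x)+H_Y(y)$ has $y_\ell=\zeta Y$, so it is a stationary point of $\tilde g$ and hence its minimizer. Convergence of the protocol on $\tilde g$ now gives the claim.
\end{IEEEproof}

\begin{corollary}\longthmtitle{The schedule can impose block minimizations}\label{cor:block}
In the setting of Proposition~\ref{prop:solo}, let $S_1,\dots,S_k$ be sets of workers. Let $\hat x$ result from $\bar x$ by minimizing $h$ exactly over $S_1$, then over $S_2$, and so on. There are $k$ finite stages of turns, with every member of $S_j$ taking at least two turns in stage $j$, that bring the workers arbitrarily close to $\hat x$.
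\end{corollary}
\begin{IEEEproof}
Each block minimization is approximated by finitely many cycles of coordinate minimizations. By Proposition~\ref{prop:solo}, each of these is approximated by any sufficiently long run of turns of one agent. Only finitely many maps are composed, and all are continuous, so the total error can be made arbitrarily small.
\end{IEEEproof}

\subsection{A Cost on Which Block Minimization Stalls}
The next construction has $m$ levels, each with two planar blocks that take turns advancing around a circle. A block advances only while its gradient is zero, so it moves at almost no cost. One level alone cannot do this under strong convexity and smoothness. Each faster level supplies the curvature that the next slower one lacks over short times.

\begin{proposition}\longthmtitle{Slow block minimization}\label{prop:slow}
For every $m\ge1$, there is an integer $M$ with the following property. For every integer $E\ge0$, there are $G\in\Cc[2\mu,\frac12]$ on $\real^{4m}$ with $\min G=G(0)=0$, points $v^0,\dots,v^{EM}$, and sets of coordinates $S_1,S_2,\dots$ such that
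\begin{enumerate}[(i)]
\item $v^k$ results from $v^{k-1}$ by minimizing $G$ over $S_k$;
\item any $M$ consecutive sets $S_k$ cover all coordinates;
\item $G(v^{EM})\ge\exp(-E\kappa^{-m/12})\,G(v^0)>0$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
We prescribe points, gradients, and values, and then interpolate.

\emph{Step 1: the data.}
Let $N$ be an even integer in $[\kappa^{1/6},\kappa^{1/5}]$. For $j=1,\dots,m$, set $P_j=N^{j-1}/2$ and $M_j=6N^j$. Also set
\begin{align*}
M=M_m,\quad A=\sum_{j=1}^mM_j^{3/2},\quad\delta=\frac1{100\sqrt N},\quad\beta=\frac\delta A .
\end{align*}
Let $w$ and $\lambda$ be the $4$-periodic functions that are linear between consecutive integers and take the values
\begin{align*}
\begin{array}{c|cccc}
t&0&1&2&3\\\hline
w(t)&0&1&1&0\\
\lambda(t)&0&1&2&3
\end{array}
\end{align*}
Then $w(t)+w(t+2)=1$, $\lambda$ is $3$-Lipschitz, and $t-\lambda(t)$ is constant on $[0,3]$.

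Identify $\real^{4m}$ with $\mathbb C^{2m}$, with one complex block for each $q=(j,\iota)$, $\iota\in\{0,2\}$. For integers $k$, put
\begin{gather*}
w_q(k)=w(k/P_j+\iota),\qquad\lambda_q(k)=P_j\lambda(k/P_j+\iota),\\
\tau_q(k)=k-\lambda_q(k).
\end{gather*}
These functions satisfy
\begin{align}\label{eq:frozen}
w_q(k)>0\quad\Longrightarrow\quad\tau_q(k-1)=\tau_q(k).
\end{align}
To see this, let $t=k/P_j+\iota$ modulo $4$. For $j\ge2$, $P_j$ is an integer and $t\in(0,3)$ is a multiple of $1/P_j$. For $j=1$, we have $t=2=1/P_1$. In both cases $t-1/P_j\in[0,3]$.

Define the $M$-periodic sequences
\begin{align*}
\xi_q^k&=M_j^{3/4}\,e^{\beta\lambda_q(k)}\,e^{2\pi\mathrm i\tau_q(k)/M_j},\\
\eta_q^k&=M_j^{3/4}\,w_q(k)\,e^{-\beta\lambda_q(k)}\,e^{2\pi\mathrm i\tau_q(k)/M_j},
\end{align*}
for which $\langle\eta^k,\xi^k\rangle=A$. With $r_k=e^{-\beta k}$, our data are
\begin{align*}
v^k=r_k\xi^k,\qquad p^k=r_k\eta^k,\qquad G_k=\tfrac A2r_k^2 .
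\end{align*}
Let $S_k$ consist of the blocks with $w_q(k)=0$. Then (ii) holds and $p^k$ vanishes on $S_k$. Since $v_q^k$ depends on $k$ only through $\tau_q(k)$, \eqref{eq:frozen} shows that $v^k-v^{k-1}$ is supported on $S_k$.

\emph{Step 2: separation.}
Let $\Gamma_{kl}=A-\langle\eta^k,\xi^l\rangle$, and let $d$ be the distance from $l-k$ to the nearest multiple of $M$. We claim that
\begin{align}\label{eq:sep}
\Gamma_{kl}\ge\tfrac\delta2\,d^{3/2}.
\end{align}
This is clear for $d=0$. By periodicity, assume $1\le d=|l-k|\le M/2$. Writing $\Delta$ for increments from $k$ to $l$,
\begin{align*}
\Gamma_{kl}=\sum_qM_j^{3/2}w_q(k)\Big(1-e^{\beta\Delta\lambda_q}\cos\frac{2\pi\Delta\tau_q}{M_j}\Big).
\end{align*}
If $l=k-1$, then~\eqref{eq:frozen} gives $\Gamma_{kl}=A(1-e^{-\beta})\ge\delta/2$. Otherwise, let $j$ be the first level with $d\le M_j/2$. Each block of this level with $w_q(k)>0$ satisfies
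\begin{align}\label{eq:angle}
d/2\le|\Delta\tau_q|\le3M_j/4 .
\end{align}
For $j\ge2$, this holds because $d>M_{j-1}/2=6P_j$ and $|\Delta\lambda_q|\le3P_j$. For $j=1$, it holds because $\Delta\tau_q$ is $l-k$ rounded up to an even integer, and $l-k\ne-1$.

We have $1-\cos2\pi s\ge s^2$ for $|s|\le3/4$, and $M_j\le6Nd$. If the factors $e^{\beta\Delta\lambda_q}$ are replaced by $1$, all terms of the sum are nonnegative, and by~\eqref{eq:angle} level $j$ contributes at least
\begin{align*}
\frac{d^2}{4\sqrt{M_j}}\ge\frac{d^{3/2}}{4\sqrt{6N}}\ge10\,\delta d^{3/2}.
\end{align*}
Since $|\beta\Delta\lambda_q|\le3\beta d\le1$, the replacement changes the sum by at most $6\beta dA=6\delta d$. This proves~\eqref{eq:sep}.

\emph{Step 3: interpolation.}
The blocks of $\xi^k$ and $\eta^k$ at level $j$ have norm at most $CM_j^{3/4}$, and are Lipschitz in $k$ with constant $CM_j^{3/4}/P_j$. Using $M_j=12NP_j$ and summing two geometric series,
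\begin{align*}
\|\Delta\xi\|^2+\|\Delta\eta\|^2&\le CN^{3/2}\sum_jP_j^{3/2}\min\{1,d/P_j\}^2\\
&\le CN^{3/2}d^{3/2}\le CN^2\,\Gamma_{kl}.
\end{align*}
Since $\|\xi^k\|^2+\|\eta^k\|^2\le CA$ and $\min\{r_k,r_l\}^2\le r_kr_l$, we get
\begin{align*}
\|\Delta v\|^2+\|\Delta p\|^2\le CA(r_k-r_l)^2+CN^2r_kr_l\Gamma_{kl}.
\end{align*}
On the other hand, direct expansion gives
\begin{align*}
G_l-G_k-\langle p^k,\Delta v\rangle=\tfrac A2(r_k-r_l)^2+r_kr_l\Gamma_{kl}.
\end{align*}
Hence, with $\theta=1/(CN^2)\le\frac12$ and for all $k,l\ge0$,
\begin{align}\label{eq:bregman}
G_l-G_k-\langle p^k,\Delta v\rangle\ge\theta(\|\Delta v\|^2+\|\Delta p\|^2).
\end{align}
Letting either index tend to infinity shows that the triple $(0,0,0)$ can be added to the data. Keep this triple and those with $k\le EM$.

Now subtract the values and gradients of $\frac\theta2\|v\|^2$ from the data. By~\eqref{eq:bregman}, the left side of~\eqref{eq:interp} for the new data is at least
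\begin{align*}
\tfrac\theta2\|\Delta v\|^2+\theta\|\Delta p\|^2\ge\tfrac\theta2\|\Delta p-\theta\Delta v\|^2 .
\end{align*}
So~\eqref{eq:interp} holds with $L=1/\theta$, and the original data are interpolated by a function in $\Cc[\theta,2/\theta]$. Let $G$ be $\theta/4$ times this function. Then $G\in\Cc[\theta^2/4,\frac12]$, and $\theta^2/4\ge\kappa^{-4/5}/C\ge2\mu$ for $\kappa\ge\kappa_0$. Property (i) follows from Step~1. Property (iii) follows from $2\beta M\le M^{-1/2}\le\kappa^{-m/12}$.
\end{IEEEproof}

\subsection{The Lower Bound}
It remains to connect the pieces. A second line keeps the slow problem from being posed until the budget is spent.

\begin{theorem}\longthmtitle{Lower bound for all protocols}\label{thm:lower}
There is an absolute constant $\kappa_0$ such that, if $\kappa\ge\kappa_0$, $n\ge4B+12$, and $\varepsilon\in(0,1)$, then every convergent protocol satisfying Assumption~\ref{as:phase} has
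\begin{align*}
E(\varepsilon)\ge\kappa^{n/96}\Big[\log\frac1\varepsilon-\frac{10B}{\sqrt\kappa}-3\log\kappa\Big]_+ .
\end{align*}
\end{theorem}
\begin{IEEEproof}
We may assume that $E=E(\varepsilon)$ is finite and that the bracket is positive. Then $\varepsilon<\kappa^{-3}e^{-10B/\sqrt\kappa}\le\mu\zeta^2/4$, so Proposition~\ref{prop:solo} applies.

\emph{The instance.}
Let $m=\lfloor(n-2\ell)/4\rfloor\ge n/8$. Split the workers into a line with state $z$, a group with state $v\in\real^{4m}$, and at most three others with state $u$. Let $D$ be the bound of Proposition~\ref{prop:line} for this line. Choose $Z$ with $\Lambda:=\zeta Z>4D$, and let $z^*$ minimize $H_Z$. Put $\gamma=c\mu\Lambda$ for a small absolute constant $c\in(0,\frac12)$.

Take $G$ and $v^k$ from Proposition~\ref{prop:slow}. Replacing them by $s^2G(\cdot/s)$ and $sv^k$, with $s>0$, preserves all their properties. We may thus assume that $\nabla G(v^0)=\gamma\omega$ for a unit vector $\omega$. Since $\nabla G$ is $\frac12$-Lipschitz, $G(v^0)\ge\gamma^2$. Define
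\begin{align*}
h(z,v,u)={}&H_Z(z)+G(v)+\tfrac14\|u\|^2\\
&-\gamma\Lambda\,\chi\Big(\frac{z_\ell}\Lambda\Big)\sin\frac{\langle\omega,v-v^0\rangle}\Lambda .
\end{align*}
The Hessian of the last term has norm at most $C\gamma/\Lambda=Cc\mu$. We fix $c$ so that this is at most $\mu/2$, and then $h\in\Cc[\frac32\mu,\frac34]$.

Since $z_\ell^*=\Lambda$, the last term vanishes for $z$ near $z^*$. So $h$ is minimized at $(z^*,0,0)$, with $\min h=H_Z(z^*)\ge0$. For the instance $g=h+H_0(y)$, we get
\begin{align*}
V(0)\le Z^2/20+\gamma\Lambda\le Z^2 .
\end{align*}

\emph{The schedule.}
Start with the $B$ sweeps. As long as $z_\ell<\Lambda/4$, the line receives the derivatives of $H_Z$. By Proposition~\ref{prop:line}, the sweeps therefore end with $z_\ell\le D<\Lambda/4$. From that state, consider the following exact minimizations of $h$.
\begin{enumerate}[(a)]
\item Minimize over $(v,u)$. Since $\chi(z_\ell/\Lambda)=1$, the gradient in $v$ vanishes at $v^0$, and the result is $(v^0,0)$.
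\item Minimize over $z$. The sine vanishes at $v^0$, so the result is $z^*$.
\item For $k=1,\dots,EM$, minimize over $(z,v_{S_k},u)$. The result is $(z^*,v^k,0)$, since this point is stationary in these variables.
\end{enumerate}
Realize these stages approximately by Corollary~\ref{cor:block}. In each stage, also give two turns to every reserve agent, which does not affect the workers. Continue with rounds afterwards.

Every agent takes two turns in any $M$ consecutive stages of~(c). The last stage therefore ends at a time $t\ge T_E$. If the approximation is fine enough,
\begin{align*}
\varepsilon Z^2\ge V(t)\ge\tfrac12G(v^{EM})\ge\tfrac12c^2\mu^2\zeta^2Z^2\exp(-E\kappa^{-m/12}).
\end{align*}
Taking logarithms and using the lower bound on $\zeta$,
\begin{align*}
E\kappa^{-m/12}\ge\log\frac1\varepsilon-\frac{10(B+1)}{\sqrt\kappa}-2\log\kappa-\log\frac2{c^2}.
\end{align*}
For $\kappa\ge\kappa_0$, we have $10/\sqrt\kappa+\log(2/c^2)\le\log\kappa$. The result follows from $m\ge n/8$.
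\end{IEEEproof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together locate the threshold up to a constant factor.

\begin{corollary}\longthmtitle{Synchronization threshold}\label{cor:threshold}
Let $\kappa\ge\kappa_0$ and $\varepsilon\le\kappa^{-6}$, and consider convergent protocols satisfying Assumption~\ref{as:phase}.
\begin{enumerate}[(i)]
\item If $B=\lceil\sqrt\kappa\log(24/\varepsilon)\rceil$, some protocol has $E(\varepsilon)\le2B+3$, for every $n$.
\item If $B\le\frac1{40}\sqrt\kappa\log(1/\varepsilon)$ and $n\ge4B+12$, the least possible $E(\varepsilon)$ is $\kappa^{\Theta(n)}\log(1/\varepsilon)$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
The upper bounds follow from Theorem~\ref{thm:upper}. In case~(ii), the bracket in Theorem~\ref{thm:lower} is at least $\frac14\log(1/\varepsilon)$.
\end{IEEEproof}

\begin{remark}\longthmtitle{Scope of the lower bound}
Proposition~\ref{prop:solo} uses instances whose optimizer is very far away, so the proof does not cover agents that are promised a bound on $\|x(0)-x^*\|$. Nor does it cover synchronous updates that carry additional data, or that a single agent can force, as in the clocked scheme of~\cite{SCC}. For $B=0$, neither the form of these updates nor Assumption~\ref{as:phase} plays any role. \hfill$\bullet$
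\end{remark}

\section{Conclusions and Future Work}
For clock-free agents that learn only their own partial derivatives, we have determined the trade-off between synchronous updates and epochs in large networks, up to constants in the threshold and in the exponent. Under the hypotheses of Corollary~\ref{cor:threshold}, a budget of order $\sqrt\kappa\log(1/\varepsilon)$ gives the accelerated rate. Below a constant fraction of it, the complexity is $\kappa^{\Theta(n)}\log(1/\varepsilon)$, which a memoryless trigger attains without any synchronization. Open questions include the exact constant in the exponent, randomized protocols, compact constraint sets, the removal of Assumption~\ref{as:phase}, and supervisors that can send a few bits of their own choosing.

\end{document}
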